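\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newcommand\CC{{\mathbb C}}
\newcommand\DD{{\mathbb D}}
\newcommand\EE{{\mathbb E}}
\newcommand\RR{{\mathbb R}}
\newcommand\TT{{\mathbb T}}
\newcommand\ZZ{{\mathbb Z}}
\newcommand\GN{{\mathcal N}}
\newcommand\eps{\varepsilon}
\newcommand\ol{\overline}
\renewcommand\phi{\varphi}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Hol}{Hol}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ex}[thm]{Example}

\begin{document}
\title[Phase retrieval on nets]{Phase retrieval on nets in the disc:\\ the two critical scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that two functions $f,g$ of the Nevanlinna class have the same modulus on a subset $A$ of the unit disc. We find, up to constant factors, how finely $A$ must fill the disc in order that $f$ be a unimodular multiple of $g$. Write $\ell=\log\frac{e^3}{1-|z|}$ and use the pseudo-hyperbolic distance. Uniqueness holds for every set whose holes have radius at most a small multiple of $(\log\ell/\ell)^{1/4}$, and a pair of Blaschke products shows that a large multiple is not enough. For randomly perturbed sets the critical scale is the much coarser $(\log\ell)^{-1/2}$. This too is optimal, since every set that is separated at a large multiple of this scale carries a counterexample. Finally, we deduce for which mesh sizes all nets, only some nets, or no nets permit phase retrieval.
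\end{abstract}

\maketitle

\section{Background}

Chalendar and Partington \cite{CP} take as their starting point the problem of describing the sets on which the modulus of a Hardy class function fixes that function up to a unimodular factor. We consider its metric form: {\em how densely must a subset of the unit disc $\DD$ be distributed in order to have this property?}

We work in the Nevanlinna class $\GN$, which contains all the spaces $H^p$. A set $A\subset\DD$ will be called {\em determining} if, for $f,g\in\GN$, the equality $|f|=|g|$ on $A$ implies that $f=\lambda g$ for some $\lambda$ in the unit circle $\TT$.\\

The known results in the disc rest mainly on reflection in a line or circle. Pohl, Li and Boche \cite{PLB} proved uniqueness from data on $\TT\cup r\TT$ for $H^1$ functions without singular factor. Jaming, Kellay and Perez \cite{JKP} described the pairs having equal moduli on a diameter. Perez \cite{perez} treated two concentric circles in general, as well as two segments meeting at an irrational angle. For parallel lines in a half-plane, see Mallat and Waldspurger \cite{MW}. In \cite{CP} all pairs of circles inside $\DD$ are dealt with, and the curves are replaced by convergent sequences lying on them.

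More is known about sets with no accumulation point in the Fock space of entire functions. There lattices always fail \cite{AW}, whereas certain product sets with shrinking gaps succeed \cite{GL,CLS}. Grohs, Liehr and Rathmair \cite{GLR} obtained uniqueness from three perturbed copies of a lattice, which may be chosen at random. Recently de Dios Pont, Greilhuber, Liehr and Taylor \cite{DGLT} found uniformly discrete examples by combining a random choice with a complexity bound. In hyperbolic geometry the question of discrete sampling was raised, for weighted Bergman spaces, by Alaifari, Bartolucci and Wellershoff \cite{ABW}.\\

Here we show that the problem in the disc has two critical scales. In terms of the distance $\rho(z,w)=|z-w|/|1-\bar wz|$, they are
\[
\eps_*(z)=\Big(\frac{\log\ell(z)}{\ell(z)}\Big)^{1/4}
\quad\text{and}\quad
\delta_*(z)=\frac1{\sqrt{\log\ell(z)}},
\qquad \ell(z)=\log\frac{e^3}{1-|z|}.
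\]
The first is the mesh at which {\em every} set becomes determining, whatever its shape (Theorems \ref{thm:holes} and \ref{thm:construct}). The second is the mesh at which {\em some} net becomes determining, and at which random perturbations already succeed (Corollary \ref{cor:sep} and Theorem \ref{thm:random}). Theorem \ref{thm:nets} collects these statements. The counterexamples are Blaschke products, so the scales are the same for all the $H^p$ spaces, and they do not change if the modulus is also given on $\TT$. We do not find the best constants.

\section{Results}

We write $D(z,t)$ for a Euclidean disc, $\sigma$ for area, $m$ for normalized Lebesgue measure on $\TT$, and $\Psi_a(z)=(a-z)/(1-\bar az)$. A statement holds {\em near $\TT$} if it holds outside some compact subset of $\DD$. Unless we say otherwise, $c$ and $C$ are positive absolute constants that may vary from line to line. Basic facts about $\GN$ and factorization are in \cite{duren}.

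\subsection{Sets with small holes}

\begin{thm}\label{thm:holes}
There is an absolute constant $c_1>0$ such that every set $A\subset\DD$ satisfying $\rho(z,A)\le c_1\eps_*(z)$ near $\TT$ is determining.
\end{thm}

We first make a reduction, which will be needed again for random sets. Suppose that $A$ is neither determining nor contained in a Blaschke sequence. A counterexample then consists of two linearly independent functions. Clearing denominators, we may take them to be bounded, say $f_1$ and $g_1$. Put $f=i(f_1-g_1)$ and $g=f_1+g_1$, and rescale so that $|f|,|g|\le1/2$. Since $\im(f\bar g)=|f_1|^2-|g_1|^2$, we have
\[
A\subset E:=\{z\in\DD:\im (f\bar g)(z)=0\}.
\]
We call two linearly independent holomorphic functions bounded by $1/2$ a {\em normalized pair}, and we associate with them the set $E$ and the functions
\[
W=f'g-fg',\qquad w(z)=(1-|z|^2)|W(z)|,\qquad h=f/g .
\]
Thus $h'=W/g^2$, and $h$ is real on $E$ away from the zeros of $g$. The Schwarz--Pick lemma gives $w\le1$. Composing the pair with $\Psi_a$ replaces $w$ by $w\circ\Psi_a$. By subharmonicity there is a constant $C_0$, depending on the pair, such that for $1/2\le r<1$
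\begin{equation}\label{eq:means}
\int_\TT\log|g(r\zeta)|\,dm\ge-C_0,\qquad \int_\TT\log|W(r\zeta)|\,dm\ge-C_0 .
\end{equation}

Informally, the exponent $1/4$ arises as follows. The function $h''/h'$ is forced to have many zeros. If $(1-|z|)|h''/h'|$ is typically of size $\nu$, then $E$ has a hole of radius about $\nu^{-1/2}$ near each of them. On the other hand, $\log|h'|$ behaves like a martingale with steps of size $\nu$, and this limits $\nu$ to roughly $\ell^{1/2}$.

The next lemma makes this precise. We use Nevanlinna's functions $T$ and $N$, and two classical facts about a meromorphic function $G$ on $\DD$ with $G(0)=1$. The first is the lemma on the logarithmic derivative \cite[Lem.~2.3]{hayman}: for $1/2\le r'<r<1$,
\begin{equation}\label{eq:logder}
\int_\TT\log^+\Big|\frac{G'}{G}(r'\zeta)\Big|\,dm\le C\Big(1+\log^+T(r,G)+\log\frac1{r-r'}\Big).
\end{equation}
The second follows from Cartan's identity \cite[Ch.~1]{hayman} for $e^{-t}G$. If $N(r,a)$ is the counting function of the $a$-points of $G$, then
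\begin{equation}\label{eq:cartan}
\int_\TT N(r,e^t\zeta)\,dm(\zeta)\le T(r,G)\qquad(t\in\RR).
\end{equation}

\begin{lem}\label{lem:hole}
For every $M\ge1$ there is $c_M>0$ such that the following holds for all sufficiently large $R$, with $r=1-e^{-R}$. If a normalized pair satisfies $|g(0)|\ge e^{-R}$, $W(0)\ne0$ and
\[
\int_\TT\log^+\Big|\frac{W(r\zeta)}{W(0)}\Big|\,dm\le MR,
\]
then $\rho(z,E)\ge c_MR^{-1/4}$ for some $z$ with $|z|\le r$.
\end{lem}

\begin{proof}
Put $\eps=c_MR^{-1/4}$ and suppose that $\rho(z,E)<\eps$ whenever $|z|\le r$. In this proof $C$ may depend on $M$, but not on $c_M$. Since $R$ is large, we may assume that $\eps$ is as small as we wish and that $\eps R\ge1$.

Let $G=h'/h'(0)$ and $\phi=G'/G$, and let $Z$ be the zero set of $gW$. The poles of $\phi$ are simple and belong to $Z$. By the hypotheses and Jensen's formula,
\begin{equation}\label{eq:T}
T(r,G)\le(M+2)R,\qquad \sum_{a\in Z,\ |a|<r}\log\frac r{|a|}\le(M+1)R.
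\end{equation}
Write $r_j=1-e^{j-R}$, and note that $\log(r_j/|z|)\ge(1-|z|)/2$ for $|z|\le r_{j+1}$. Define
\[
\tau(z)=\frac1{1000\,\eps(1-|z|^2)},\quad s=\frac{|\phi|}\tau,\quad v=\min(s,3),\quad d\mu=\frac{d\sigma}{1-|z|}.
\]

{\em Step 1. If $|z|\le r_3$, then $D_z=D(z,20\eps(1-|z|))$ contains a point of $Z$ or a point where $s>3$.}

Otherwise, integrating $\phi$ gives $|h'/h'(z)-1|\le1/4$ on $D_z$. Let $t$ be the radius of $D_z$, and let $\eta$ be the unit vector in the direction of the gradient of $\im h$ at $z$. Suppose that $\im h(z)\ge0$, the other case being symmetric. Then
\[
\im h(z+\xi)\ge|h'(z)|\big(\re(\xi\bar\eta)-|\xi|/4\big)>0\qquad\text{for }\xi\in D(t\eta/2,t/4).
\]
Hence $E$ misses the disc of radius $5\eps(1-|z|)$ about $z+t\eta/2$, contrary to our assumption.

\smallskip
{\em Step 2. We have}
\begin{equation}\label{eq:energy}
\int_{|z|<r_2}|\nabla v|^2(1-|z|)\,d\sigma\le CR .
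\end{equation}

The function $U=\log(\tau^2+|\phi|^2)$ is smooth except for a singularity $-2\log|z-a|$ at each pole $a$ of $\phi$. As $\log\tau$ is subharmonic, we have almost everywhere
\[
\Delta U=\frac{\Delta\log\tau^2}{1+s^2}+\frac{4|\nabla s|^2}{(1+s^2)^2}\ge\frac{|\nabla v|^2}{25}.
\]
By Jensen's formula,
\[
\frac1{2\pi}\int_{|z|<r_1}\Delta U\log\frac{r_1}{|z|}\,d\sigma
\le\int_\TT U(r_1\zeta)\,dm-U(0)+2(M+1)R .
\]
Since $\tau\ge1$, we have $U(r_1\zeta)-U(0)\le2R+2\log^+|\phi(r_1\zeta)|+1$. Now \eqref{eq:logder} and \eqref{eq:T} give \eqref{eq:energy}.

\smallskip
{\em Step 3. The set $L=\{|z|<r_3: s\le2\}$ satisfies $\mu(L)\le C\eps^2R$.}

Cover $\{|z|\le r_3\}$ by discs $D_z$ whose triples $3D_z$ have bounded overlap. These triples lie in $\{|z|<r_2\}$. We claim that such a disc $D$, of radius $t$, satisfies
\[
\sigma(L\cap D)\le Ct^2\Big(\#(Z\cap3D)+\int_{3D}|\nabla v|^2\,d\sigma\Big).
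\]
This is trivial if $3D$ meets $Z$. If it does not, Step 1 gives $a\in D$ with $s(a)>3$. On $3D$ the function $\phi$ is holomorphic and $\tau$ is constant to within a factor $1+O(\eps)$. By the maximum principle, every circle $|z-a|=t'<2t$ contains a point where $s\ge5/2$. If this circle also meets $L$, then the integral of $|\nabla v|^2$ over it is at least $1/(8\pi t')$. Its length is therefore at most $Ct^2$ times that integral. Integration in $t'$ proves the claim.

Divide the claimed inequality by $1-|z|$, where $z$ is the centre of $D$, and sum. The assertion follows from \eqref{eq:T} and \eqref{eq:energy}.

\smallskip
{\em Step 4. With $\Phi=(1-|z|)|\phi|$, we have}
\begin{equation}\label{eq:inverse}
\int_{\{|z|<r_4\}\setminus L}\frac{d\mu}{\Phi}\le C\eps^2R .
\end{equation}

Every Lipschitz function $V$ of compact support in $\DD$ satisfies
\begin{equation}\label{eq:dbar}
\int_\DD\frac{|V|}{(1-|z|)^2}\,d\sigma\le C\int_\DD\frac{|\bar\partial V|}{1-|z|}\,d\sigma .
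\end{equation}
Indeed, the Cauchy--Pompeiu formula for $\xi\mapsto V(\xi)(1-\bar z\xi)^{-2}$ gives
\[
\frac{|V(z)|}{(1-|z|^2)^2}\le\frac1\pi\int_\DD\frac{|\bar\partial V(\xi)|\,d\sigma(\xi)}{|z-\xi|\,|1-\bar z\xi|^2},
\]
and we integrate in $z$, using $|1-\bar z\xi|\ge\max(|z-\xi|,1-|\xi|)$.

Take $V=\chi\min(1,(s-1)^+)/\phi$, where the radial function $\chi$ decreases linearly from $1$ to $0$ as $|z|$ goes from $r_4$ to $r_3$. Then
\[
\frac{|\bar\partial V|}{1-|z|}\le C\eps\big(|\nabla v|{\bf 1}_L+|\nabla\chi|\big).
\]
By Steps 2 and 3 and the Cauchy--Schwarz inequality, $\int_L|\nabla v|\,d\sigma\le C\eps R$. Also $\int|\nabla\chi|\,d\sigma\le2\pi\le2\pi\eps R$. Thus \eqref{eq:inverse} follows from \eqref{eq:dbar}.

\smallskip
{\em Step 5. Conclusion.}

Let $H=8(M+2)R$ and $Y=\{|z|<r_4:|\log|G||\le H\}$. The mean of $|\log|G||$ on a circle $|z|=r'<r$ is at most $2T(r,G)$. So $Y$ contains at least three quarters of each such circle with $r'<r_4$, and Step 3 gives $\mu(Y\setminus L)\ge R$. By a change of variables and \eqref{eq:cartan},
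\[
\int_Y\Phi^2\,d\mu\le2\int_Y|\phi|^2\log\frac r{|z|}\,d\sigma
\le4\pi\int_{-H}^H\int_\TT N(r,e^t\zeta)\,dm\,dt\le CR^2 .
\]
H\"older's inequality on $Y\setminus L$ now yields
\[
R\le\Big(\int\Phi^{-1}d\mu\Big)^{2/3}\Big(\int\Phi^2d\mu\Big)^{1/3}\le C\eps^{4/3}R^{4/3}=Cc_M^{4/3}R .
\]
This is impossible if $c_M$ is small enough.
\end{proof}

The factor $\log\ell$ in the theorem is gained by applying the lemma repeatedly along a random walk.

\begin{proof}[Proof of Theorem \ref{thm:holes}]
Take $M=2e^{11}$ and $c_1=c_M/2$. The set $A$ is not contained in a Blaschke sequence, so if it is not determining then $A\subset E$ for some normalized pair. For large $n$ put $R=4n/\log n$ and $r=1-e^{-R}$. Let $\zeta_0,\zeta_1,\ldots$ be independent and uniformly distributed on $\TT$, and define
\[
z_0=(1-e^{-n})\zeta_0,\qquad z_{k+1}=\Psi_{z_k}(r\zeta_{k+1}),\qquad a_k=\EE\,w(z_k)^{1/R}\le1 .
\]
Each $z_k$ has a rotation-invariant distribution. By \eqref{eq:means} and Jensen's inequality, $a_0\ge e^{-(n+C_0)/R}\ge n^{-1/4}/2$.

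Let $k\le(\log n)/10$. Since $1-|\Psi_z(\xi)|^2\le2e^R(1-|z|^2)$ for $|\xi|\le r$, we have $\ell\ge n/2$ on $\Psi_{z_k}(r\ol\DD)$. On this set, therefore,
\[
\rho(\cdot,E)\le c_1(8/R)^{1/4}<c_MR^{-1/4}.
\]
Suppose that $|g(z_k)|\ge e^{-R}$ and $w(z_k)\ne0$. Then the pair $f\circ\Psi_{z_k}$, $g\circ\Psi_{z_k}$ must violate the integral condition in Lemma \ref{lem:hole}. Using $x^{1/R}\ge R^{-1}\log^+x$ and $1-r^2\ge e^{-R}$, we obtain
\[
\EE\big(w(z_{k+1})^{1/R}\mid z_k\big)\ge\frac Me\,w(z_k)^{1/R}.
\]
This is trivially true when $w(z_k)=0$. By \eqref{eq:means}, the probability that $|g(z_k)|<e^{-R}$ is at most $C_0/R$. Hence
\[
a_{k+1}\ge2e^{10}(a_k-C_0/R).
\]
For large $n$ we have $a_0\ge2C_0/R$, and induction gives $a_{k+1}\ge e^{10}a_k$ for all $k\le(\log n)/10$. So some $a_k$ is at least $na_0>1$, a contradiction.
\end{proof}

\begin{ex}
For each $k\ge1$ take $\lceil k^{1/4}\exp(k^{3/4})\rceil$ equally spaced points on the circle $|z|=1-\exp(-k^{3/4})$. The resulting set satisfies $\rho(z,A)=O(\ell(z)^{-1/3})$. It is therefore determining, although it has only finitely many points on each circle.
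\end{ex}

\subsection{Blaschke products with equal moduli}

A single construction will show that neither scale can be improved. For a set $X$ with no accumulation point in $\DD$, we measure the crowding at $a\in X$ by
\[
K_X(a)=1+\sum_{b\in X,\ 0<\rho(a,b)<1/2}\log\frac1{\rho(a,b)} .
\]

\begin{thm}\label{thm:construct}
There are absolute constants $c_2,C>0$ with the following property. Let $A\subset\DD$ have no accumulation point in $\DD$, and suppose that $K_A(a)\le c_2\log\ell(a)$ for $a\in A$ near $\TT$. Then there are Blaschke products $B_1,B_2$, with $B_1/B_2$ non-constant, such that the set $E=\{z\in\DD:|B_1(z)|=|B_2(z)|\}$ contains $A$ and satisfies
\[
\rho(z,E)\le C\eps_*(z)\qquad(z\in\DD).
\]
\end{thm}

The case $A=\emptyset$ shows that Theorem \ref{thm:holes} is sharp apart from the value of $c_1$. The second scale appears in the following consequence.

\begin{cor}\label{cor:sep}
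There is an absolute constant $C_1$ with the following property. If $A$ has no accumulation point in $\DD$ and $\rho(a,A\setminus\{a\})\ge C_1\delta_*(a)$ for $a\in A$ near $\TT$, then two non-proportional Blaschke products have the same modulus on $A$.
\end{cor}

\begin{proof}
For $a$ near $\TT$ and $t\le1/2$, a comparison of areas shows that at most $Ct^2(C_1\delta_*(a))^{-2}$ points $b\in A$ satisfy $0<\rho(a,b)<t$. Thus $K_A(a)\le1+CC_1^{-2}\log\ell(a)$.
\end{proof}

To prove the theorem we shall find $h\in\GN$, real on $A$, with $h'=e^{\beta+\psi}$. The function $\beta$ oscillates rapidly, and $h$ tends to a limit along its paths of steepest descent. The smaller term $\psi$ is chosen so as to make all these limits real, along with the values of $h$ on $A$. Correcting periods by altering an exponent is an idea familiar from Gunning and Narasimhan \cite{GN}. Here infinitely many corrections have to be made, with uniform bounds.

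The rate of oscillation is
\[
\nu(z)=\nu_*+\kappa\,\eps_*(z)^{-2},
\]
where the absolute constant $\kappa\in(0,1]$ will be fixed at the end. This function increases with $|z|$, and $(1-|z|)|\nabla\nu|\le1$. {\em Throughout this subsection $\nu_*$ is sufficiently large, and $c,C$ do not depend on $\nu_*$ or $\kappa$.} For $j\ge0$ put
\[
\Omega_j=\{1-2^{-j}\le|z|<1-2^{-j-1}\},\quad \nu_j=\nu(1-2^{-j}),\quad X_j=X\cap\Omega_j .
\]
Given $\alpha\in(0,1]$, we say that $X$ is {\em $\alpha$-sparse} if $K_X(a)\le\alpha\log\nu_j$ for all $j$ and all $a\in X_j$. Such a set may be far too dense for free interpolation, but we can interpolate on it one annulus at a time.

\begin{lem}\label{lem:interp}
There are absolute constants $C_2,C_3\ge1$ with the following property. Let $X$ be $\alpha$-sparse and put $M_j=\nu_j^\alpha$, where $M_0\ge10$. For $a\in X_j$ there is $P_a\in H^\infty$ with $P_a(a)=1$, vanishing at the other points of $X_0\cup\dots\cup X_j$, such that
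\begin{equation}\label{eq:P}
\Sigma_j(z):=\sum_{a\in X_j}\big(|P_a(z)|+2^{-j}|P_a'(z)|\big)\le M_j^{\,C_2-2^j(1-|z|)} .
\end{equation}
Moreover, if $y_j>0$ and $2\le y_j/y_{j-1}\le M_j^{C_2+2}$ for $j\ge1$, then
\begin{equation}\label{eq:sum}
\sum_{j\ge0}y_j\Sigma_j(z)\le M_i^{C_3}y_i\qquad(z\in\Omega_i).
\end{equation}
\end{lem}

\begin{proof}
A sector of angle $2^{-i}$ contains at most $C\log M_i$ points of $X_i$, so
\begin{equation}\label{eq:count}
\sum_{b\in X_i}\frac{(1-|b|^2)^2}{|1-\bar bz|^2}\le C\log M_i\qquad(z\in\DD).
\end{equation}
Let $B_a$ be the finite Blaschke product with zeros $(X_0\cup\dots\cup X_j)\setminus\{a\}$. By \eqref{eq:count}, $|B_a'|\le C2^j\log M_j$. Since $\log(1/\rho)\le C(1-\rho^2)$ for $\rho\ge1/2$, we also have
\[
\log\frac1{|B_a(a)|}\le K_X(a)+C\sum_{i\le j}2^{i-j}\log M_i\le C\log M_j .
\]
Define
\[
P_a(z)=\frac{B_a(z)}{B_a(a)}\Big(\frac{1-|a|^2}{1-\bar az}\Big)^2\Big(\frac za\Big)^{d_j},\qquad d_j=\lceil2^j\log M_j\rceil,
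\]
omitting the last factor when $j=0$. For $j\ge1$ we have $|a|^{-d_j}\le CM_j^2$ and $|z|^{d_j-1}\le eM_j^{-2^j(1-|z|)}$. So \eqref{eq:P} follows from \eqref{eq:count} and the product rule.

In \eqref{eq:sum}, the terms with $j\le i$ contribute at most $2M_i^{C_2}y_i$. The term with $j=i+k$, $k\ge1$, is at most
\[
y_iM_j^{\,k(C_2+2)+C_2-2^{k-1}}\le y_iM_j^{C-k}.
\]
Since $10\le M_{i+k}\le M_i+k$, these terms add up to at most $M_i^Cy_i$.
\end{proof}

Next we construct $p=\beta'$. The lower bound comes from a lacunary series, much as in Ramey and Ullrich \cite{RU}.

\begin{lem}\label{lem:p}
If $\alpha$ is a sufficiently small absolute constant and $A$ is $\alpha$-sparse, then there is $p\in\Hol(\DD)$ such that
\begin{gather}
(1-|z|)|p|\le C\nu,\qquad (1-|z|)|p|+(1-|z|)^2|p'|\ge c\nu\quad\text{on }\DD,\label{eq:p}\\
(1-|a|)|p(a)|\ge\nu(a)^{3/4}\qquad(a\in A).\label{eq:pA}
\end{gather}
The zeros of $p$ are simple and form a $\rho$-separated set $S$. The union $A\cup S$ is $\alpha'$-sparse, where $\alpha'=\frac1{10}(C_2+C_3+2)^{-1}$.
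\end{lem}

\begin{proof}
Fix a large integer $q$ and let $p_0=\sum_{k\ge0}Q_k$, where $Q_k=\nu(1-q^{-k})q^kz^{q^k}$. The ratios of consecutive numbers $\nu(1-q^{-k})$ lie in $[1,2]$, and the upper bound in \eqref{eq:p} for $p_0$ follows.

For the lower bound write $|z|=e^{-x}$. If $x>q^{-1/2}$, the first term dominates the series for $p_0'$, and $|p_0'|\ge\nu(0)/2$. Otherwise choose $k\ge0$ with $q^{-3/2}<q^kx\le q^{-1/2}$. Then
\[
\sum_{j<k}|Q_j|=O(q^{-1})|Q_k|,\qquad \sum_{i\ge1}q^i|Q_{k+1+i}|=O(q^{-1})|Q_{k+1}|,
\]
the latter because $|Q_{k+1+i}/Q_{k+1}|\le(2q)^i\exp(-(q^i-1)/\sqrt q)$. So $p_0=Q_k+Q_{k+1}$ and $q^{-k-1}zp_0'=Q_{k+1}$, up to errors $O(q^{-1})(|Q_k|+|Q_{k+1}|)$. If $q$ is a large enough absolute constant, then
\[
|p_0|+q^{-k-1}|p_0'|\ge|Q_k|/4\ge c\nu(z)/(1-|z|).
\]
Thus $p_0$ satisfies \eqref{eq:p}.

Apply Lemma \ref{lem:interp} to $A$, and put $y_j=2^j\nu_jM_j^{-C_3-1}$. We set $p=p_0+\sum_{a\in A}x_aP_a$, choosing the coefficients on $A_0,A_1,\ldots$ in turn. For $a\in A_j$, let $x_a$ have modulus $y_j$ and the same argument as the value at $a$ of $p_0$ plus the terms coming from earlier annuli. The remaining terms vanish at $a$, so
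\begin{equation}\label{eq:py}
|p(a)|\ge y_j\qquad(a\in A_j).
\end{equation}
This gives \eqref{eq:pA} if $\alpha$ is small. By \eqref{eq:sum}, $|p-p_0|\le2^i\nu_i/M_i$ on $\Omega_i$. As $M_i$ is large, Cauchy's estimates show that $p$ inherits \eqref{eq:p}.

By \eqref{eq:p} and Cauchy's estimates, the zeros of $p$ are simple and separated by an absolute constant. Likewise \eqref{eq:py} gives $\rho(a,S)\ge M_j^{-C}$ for $a\in A_j$. Hence $K_{A\cup S}(a)\le C\log M_j$. For $s\in S_j$, we need only consider the case in which a nearest point $a\in A$ lies within distance $1/2$. There are at most $C\log M_j$ points $b\in A$ with $\rho(s,b)<1/2$, and each satisfies $\rho(s,b)\ge\rho(a,b)/2$. It follows that
\[
K_{A\cup S}(s)\le\log\frac1{\rho(s,a)}+K_A(a)+C\log M_j\le C\log M_j .
\]
So $A\cup S$ is $C\alpha$-sparse, and we require that $C\alpha\le\alpha'$.
\end{proof}

Fix $\alpha$, $A$, $p$ and $S$ as in the lemma. Put $X=A\cup S$ and let $\beta$ be a primitive of $p$. Since $X$ is countable, we may multiply $p$ by a unimodular constant to arrange that
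\begin{equation}\label{eq:generic}
\beta(a)-\beta(s)\notin\RR\setminus\{0\}\qquad(a\in X,\ s\in S).
\end{equation}

\begin{lem}\label{lem:length}
If an arc starts at $z$ and is mapped injectively by $\beta$ onto a line segment of length at most $1$, then its length is at most $C(1-|z|)\nu(z)^{-1/2}$.
\end{lem}

\begin{proof}
Parametrize the arc so that $\beta(\gamma(t))=\beta(z)+\eta t$ with $|\eta|=1$. Then
\begin{equation}\label{eq:ode}
\gamma'=\eta/p(\gamma),\qquad \frac d{dt}\,p(\gamma)^2=2\eta\,p'(\gamma).
\end{equation}
By \eqref{eq:p} and Cauchy's estimates, one of the following holds on a disc $D=D(z,c(1-|z|))$. Either $|p|\ge c\nu(z)/(1-|z|)$, or else $|p'-p'(z)|\le|p'(z)|/2$ and $|p'(z)|\ge c\nu(z)/(1-|z|)^2$.

Consider the arc up to its first exit from $D$. In the first case the bound is immediate. In the second, one real component of $p(\gamma)^2$ increases at rate at least $|p'(z)|$. Thus $|p(\gamma(t))|^2\ge|p'(z)||t-t_0|$ for some $t_0$, and the length is at most $4|p'(z)|^{-1/2}$. In both cases the length is less than the radius of $D$, so the arc never leaves $D$.
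\end{proof}

A {\em descent} from $z$ is a path $\gamma$ with $\gamma(0)=z$ and $\beta(\gamma(t))=\beta(z)-t$. If $z\notin S$, there is a unique descent $\gamma_z$, and by Lemma \ref{lem:length} it continues for all $t\ge0$ unless it meets $S$. We call $z\notin S$ {\em regular} if $\gamma_z$ never meets $S$. The other points lie on countably many level sets of $\im\beta$, so regular points are dense.

By \eqref{eq:generic}, every $a\in A$ is regular, and we put $\Gamma_a=\gamma_a$. From each $s\in S$ two descents leave in opposite directions, and they do not meet $S$ again. Let $\Gamma_s$ be the path that comes in along one of them and goes out along the other. For every $a\in X$ we write $t=\beta(a)-\beta(z)\ge0$ on $\Gamma_a$.

Call a positive locally Lipschitz function $F$ {\em moderate} if
\[
(1-|z|)|\nabla\log F|\le\nu^{1/3}.
\]
Examples are $\nu$ and $1-|z|$. By Lemma \ref{lem:length}, $\log F$ changes by at most $1/100$ in each unit of time along a descent $\gamma$ from $z$. Consequently
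\begin{equation}\label{eq:moderate}
\Big|\log\frac{F(\gamma(t))}{F(z)}\Big|\le\frac{t+1}{100},\qquad
\int_{\gamma[0,t]}\frac{F(\xi)\,|d\xi|}{1-|\xi|}\le Ce^{t/50}\frac{F(z)}{\sqrt{\nu(z)}} .
\end{equation}

\begin{lem}\label{lem:periods}
There is $\psi\in\Hol(\DD)$ with $(1-|z|)|\psi'|\le\nu^{1/4}$ such that $\int_{\Gamma_a}e^{\beta+\psi}\,dz$ is real for every $a\in X$.
\end{lem}

\begin{proof}
We first check, by Laplace's method, that
\begin{equation}\label{eq:laplace}
\int_{\Gamma_a}e^{-t/2}\,|dz|\le C\Big|\int_{\Gamma_a}e^{-t}\,dz\Big|\qquad(a\in X).
\end{equation}
Here $o(1)$ will refer to $\nu_*\to\infty$ and is uniform in $a$. By \eqref{eq:moderate}, the part where $t\ge\nu(a)^{1/4}$ contributes $o((1-|a|)/\nu(a))$ to both integrals. By Lemma \ref{lem:length}, the remaining part lies within distance $o(1-|a|)$ of $a$.

If $a\in A$, then \eqref{eq:ode}, \eqref{eq:p} and \eqref{eq:pA} give $p^2=(1+o(1))p(a)^2$ on this part, so $dz=-(1+o(1))\,dt/p(a)$. If $a\in S$, then \eqref{eq:ode} gives $p^2=-2tp'(a)(1+o(1))$, so
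\[
dz=\pm(1+o(1))(-2tp'(a))^{-1/2}\,dt .
\]
The signs on the two descents are opposite, and one descent is traversed backwards, so their contributions add. In both cases the main terms of the two integrals are comparable and are at least $c(1-|a|)/\nu(a)$. This proves \eqref{eq:laplace}.

Let $\mu_a$ be the complex measure $e^\beta dz$ on $\Gamma_a$, divided by its total mass, and let $\vartheta_a$ be an argument of that mass. Then $\int d\mu_a=1$ and $\int e^{t/2}|d\mu_a|\le C$.

Now apply Lemma \ref{lem:interp} to $X$, with $M_j=\nu_j^{\alpha'}$. Put $\omega_j=(M_0\cdots M_j)^{C_2+1}$. For a bounded real sequence $x=(x_a)_{a\in X}$ define
\[
\psi_x=i\sum_{a\in X}x_aP_a,\qquad \|x\|=\sup_j\max_{a\in X_j}|x_a|/\omega_j ,
\]
and let $\mathcal Q$ be the convex set of those $x$ with $\sup|x_a|\le4\pi$. Let $\omega$ be the continuous radial function with $\omega(1-2^{-j})=\omega_j$ whose logarithm is affine in $\ell$ on each $\Omega_j$. Then $\nu^{1/4}\omega$ is moderate, and $\omega_j\le\omega\le\nu^{1/8}\omega_j$ on $\Omega_j$. Using \eqref{eq:sum} with $y_j=2^j$ and with $y_j=2^j\omega_j$, we get
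\[
(1-|z|)|\psi_x'|\le\nu^{1/4}\quad(x\in\mathcal Q),\qquad (1-|z|)|\psi_y'|\le\nu^{1/4}\omega\|y\| ,
\]
the second estimate holding for every bounded real sequence $y$.

For $x\in\mathcal Q$ put $J_a(x)=\int e^{\psi_x-\psi_x(a)}d\mu_a$. By \eqref{eq:moderate}, we have on $\Gamma_a$
\begin{gather*}
|e^{\psi_x-\psi_x(a)}|\le2e^{t/100},\qquad |\psi_x-\psi_x(a)|\le Ce^{t/50}\nu(a)^{-1/4},\\
|\psi_y-\psi_y(a)|\le Ce^{t/50}\nu(a)^{-1/4}\omega(a)\|y\| .
\end{gather*}
It follows that $|J_a(x)-1|\le1/2$. Moreover, for $a\in X_j$ the derivative of $J_a$ in the direction $y$ has modulus at most $C\nu_*^{-1/8}\omega_j\|y\|$. With the principal branch of the argument, the number
\[
\Theta_a(x)=\vartheta_a+\im\psi_x(a)+\arg J_a(x)
\]
is an argument of $\int_{\Gamma_a}e^{\beta+\psi_x}dz$. For $a\in X_j$, Lemma \ref{lem:interp} gives
\[
|\im\psi_y(a)-y_a|\le\|y\|\sum_{k<j}\omega_kM_k^{C_2}\le\frac{2\omega_j}{M_j}\|y\|\le\frac{\omega_j}4\|y\| .
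\]
Combining these estimates, we find that
\begin{equation}\label{eq:contract}
\|\Theta(x)-\Theta(x')-(x-x')\|\le\tfrac12\|x-x'\|\qquad(x,x'\in\mathcal Q).
\end{equation}

It remains to find $x\in\mathcal Q$ with every $\Theta_a(x)$ in $\pi\ZZ$. Write $X^n=X_0\cup\dots\cup X_n$. Starting from $x^{-1}=0$, we construct $x^n$, supported on $X^n$, such that
\[
\Theta_a(x^n)\in\pi\ZZ\quad(a\in X^n),\qquad \|x^n-x^{n-1}\|\le2\pi/\omega_n .
\]
Suppose that this has been done up to $n-1$. Let $\mathcal B$ be the closed ball of radius $2\pi/\omega_n$ about $x^{n-1}$ in the space of sequences supported on $X^n$. If $x\in\mathcal B$ and $a\in X_j$, then $|x_a|\le2\pi\sum_{k\ge j}\omega_j/\omega_k\le4\pi$. Thus $\mathcal B\subset\mathcal Q$.

For $a\in X^n$ let $\theta_a$ be a point of $\pi\ZZ$ nearest to $\Theta_a(x^{n-1})$. The difference between these two numbers is zero on $X^{n-1}$ and at most $\pi$ on $X_n$. So it has norm at most $\pi/\omega_n$. By \eqref{eq:contract}, the map $x\mapsto x+(\theta-\Theta(x))|_{X^n}$ is a contraction of $\mathcal B$ into itself, and we take its fixed point as $x^n$.

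The sequence $(x^n)$ converges in norm to some $x\in\mathcal Q$. By \eqref{eq:contract}, $\Theta_a(x)\in\pi\ZZ$ for all $a$. So $\psi=\psi_x$ is as required.
\end{proof}

Let $h$ be a primitive of $e^{\beta+\psi}$ and put $u=\im h$. The function $(1-|z|)|e^\psi|$ is moderate. By \eqref{eq:moderate}, the limit $u_\infty(z)=\lim_{t\to\infty}u(\gamma_z(t))$ therefore exists for every regular $z$, and
\begin{equation}\label{eq:tail}
|u(z)-u_\infty(z)|\le\int_{\gamma_z}|h'|\,|d\xi|\le C(1-|z|)\nu(z)^{-1/2}|h'(z)| .
\end{equation}

\begin{lem}\label{lem:limit}
The function $u_\infty$ is constant on the set of regular points.
\end{lem}

\begin{proof}
The set $\DD\setminus S$ is connected, $\beta$ is a local coordinate on it, and $u_\infty$ is constant along descents. So it is enough to compare two regular points $z_0,z_1$ joined by an arc $I\subset\DD\setminus S$ that $\beta$ maps injectively onto a vertical segment of length at most $1$. The implied constants below may depend on $I$ and $h$.

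Choose a large $t$ such that no point of $S$ satisfies $\re\beta=\re\beta(z_0)-t$. Up to time $t$, the descents from $I$ stay in a disc on which $1/(1-|z|)=O(e^{t/100})$. Since $S$ is separated, this disc contains $O(e^{t/100})$ points of $S$. Each of them is reached from at most one point of $I$, because $\im\beta$ is injective on $I$ and constant along descents.

Removing these exceptional starting points cuts $I$ into $O(e^{t/100})$ pieces. The map $z\mapsto\gamma_z(t)$ sends each piece to an arc of bounded length, by Lemma \ref{lem:length}. On these arcs $|h'|=O(e^{-t/2})$, by \eqref{eq:moderate}. Hence $u$ varies by $O(e^{-t/2})$ on each of them.

Suppose that $z$ tends, from one side, to an exceptional point whose descent reaches $s\in S$. In a local coordinate at $s$ we have $\beta=\beta(s)+\xi^2$. So $\gamma_z$ passes close to $s$ and then follows one of the two halves of $\Gamma_s$. The adjacent endpoints of two consecutive arcs are therefore regular points of the same $\Gamma_s$. By Lemma \ref{lem:periods}, $u_\infty$ has the same value on the two halves of $\Gamma_s$. By \eqref{eq:tail}, the values of $u$ at these two endpoints differ by $O(e^{-t/2})$.

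Adding up gives $u(\gamma_{z_0}(t))-u(\gamma_{z_1}(t))=O(e^{t/100-t/2})$, and we let $t\to\infty$.
\end{proof}

We shall also need Makarov's inequality \cite[Thm.~8.9]{pomm}. If $F\in\Hol(\DD)$, $F(0)=0$ and $(1-|z|^2)|F'|\le K$, then
\begin{equation}\label{eq:makarov}
\int_\TT|F(r\zeta)|^{2k}\,dm\le k!\,K^{2k}\Big(\log\frac1{1-r^2}\Big)^k\qquad(k\ge1,\ 0<r<1).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:construct}]
Take $c_2=\alpha/3$. For all large $j$ we have $\nu_j\ge\ell^{1/3}$ on $\Omega_j$, whatever the value of $\nu_*$. So $A$ is $\alpha$-sparse once $\nu_*$ is large, and the construction above applies. Adding a constant to $h$, we may assume that $u_\infty=0$. Then $u(a)=-\im\int_{\Gamma_a}h'\,dz=0$ for $a\in A$.

By \eqref{eq:tail} and continuity, $|u|\le C(1-|z|)\nu^{-1/2}|h'|$ throughout $\DD$. If $u$ has no zero in a disc $D(z,t)\subset\DD$, then Harnack's inequality gives $|h'(z)|\le2|u(z)|/t$. Since $h'(z)\ne0$, it follows that $t\le C(1-|z|)\nu(z)^{-1/2}$. Thus
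\begin{equation}\label{eq:dense}
\rho(z,\{u=0\})\le C\nu(z)^{-1/2}\le C\kappa^{-1/2}\eps_*(z).
\end{equation}

Next we estimate the growth of $h$. Put $b=\beta+\psi$, so that $(1-|z|)|b'|\le C\nu$. Let $r_j=1-2^{-j}$ and $b_j(\zeta)=b(r_j\zeta)-b(0)$. Apply \eqref{eq:makarov} to $b(\sqrt{r_j}\,z)-b(0)$ at radius $\sqrt{r_j}$, and sum the exponential series. For large $j$ this gives
\[
m\{|b_j|>jy\}\le2\exp(-cjy^2/\nu_j^2)\le2j^{-cy^2/\kappa^2}\qquad(y>0).
\]
We now fix the absolute constant $\kappa$ so small that this implies
\[
\int_\TT(|b_j|-j/2)^+\,dm=O(j^{-2}).
\]
Then $H=\sup_j(|b_j|-j/2)^+$ is integrable. For $r_j\le r\le r_{j+1}$ we have
\[
|h'(r\zeta)|\le|h'(0)|\exp\big(H(\zeta)+j/2+C\nu_j\big).
\]
Since $\log2>1/2$ and $\nu_j=o(j)$, radial integration gives $\sup_r|h(r\zeta)|=O(e^{H(\zeta)})$. Hence $h$ belongs to the Smirnov class $\GN^+$. By \eqref{eq:dense}, its non-tangential limits are real almost everywhere.

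Finally we use Frostman's averaging argument (cf.\ \cite{rudin}). For $\lambda\in\TT$, the singular measure of $h-\lambda$ has mass
\[
\int_\TT\log|h(\zeta)-\lambda|\,dm-\lim_{r\to1}\int_\TT\log|h(r\zeta)-\lambda|\,dm .
\]
By monotone convergence, its average over $\lambda\in\TT$ is
\[
\int_\TT\log^+|h(\zeta)|\,dm-\lim_{r\to1}\int_\TT\log^+|h(r\zeta)|\,dm=0 .
\]
So there is a non-real $\lambda$ for which neither $h-\lambda$ nor $h-\bar\lambda$ has a singular factor. These two functions have the same modulus on $\TT$. Therefore $h-\lambda=B_1O$ and $h-\bar\lambda=B_2O$, with Blaschke products $B_1,B_2$ and a common outer function $O$. The quotient $B_1/B_2$ is non-constant because $h$ is, and $|B_1|=|B_2|$ exactly where $u=0$.
\end{proof}

\subsection{Randomly perturbed sets}

Between the two scales, the counterexamples are destroyed by a random displacement much smaller than the mesh. Random perturbations and complexity bounds were used in the Fock space in \cite{GLR} and \cite{DGLT}. What is particular to the next lemma is that it approximates $\log h'$ rather than $h$, so that logarithmically many points are enough.

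\begin{lem}\label{lem:random}
Let $K$ be sufficiently large, and take at least $500\log K$ independent random points in $D=\{|z|\le1/2\}$, each having a density bounded by $K$. With probability at least $1-1/K$, no locally univalent $h\in\Hol(\DD)$ with $|h''/h'|\le K$ is real at all these points.
\end{lem}

\begin{proof}
Put $d=\lceil50\log K\rceil$. We use only $k=8d$ of the points, say $\xi_1,\dots,\xi_k$. Suppose that $h$ is real at all of them. Multiplying $h$ by a positive number, we may write $h'=e^b$ with $|b(0)|\le\pi$ and $|b'|\le K$.

Truncate the Taylor series of $b$ at degree $d$, and round its coefficients to $K^{-11}(\ZZ+i\ZZ)$. This gives a polynomial $b_0$ with $|b-b_0|\le K^{-10}$ on $|z|\le3/4$, and hence $|b_0'|\le2K$ on $|z|\le2/3$. At most $K^{25d}$ polynomials can arise in this way. Put $v_0=\re b_0$ and $u_0(z)=\im\int_0^ze^{b_0}$.

Order the points by increasing value of $v_0$, breaking ties arbitrarily. Let $F_i$ be the component of $\{z\in D:v_0(z)\le v_0(\xi_i)\}$ containing $\xi_i$. If $F_i$ contains an earlier point, choose one as the {\em parent} of $\xi_i$. Otherwise call $\xi_i$ a {\em root}. This defines a rooted forest on $\{1,\dots,k\}$.

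The components belonging to different roots are disjoint, and each contains a local minimum of $v_0|_D$. If $v_0$ is non-constant, such minima lie on $\partial D$, and they are critical points of a non-constant trigonometric polynomial of degree at most $d$. If $v_0$ is constant, there is just one root. So there are at most $2d$ roots.

Let $\xi_j$ be the parent of $\xi_i$. The closed squares of a grid of side $1/K$ that meet $F_i$ have connected union, and $v_0\le v_0(\xi_i)+3$ on them. There are $O(K^2)$ of them, so their union contains a path of length $O(K)$ from $\xi_j$ to $\xi_i$. The integral of $e^b$ along this path is real. Hence
\begin{equation}\label{eq:edge}
|u_0(\xi_i)-u_0(\xi_j)|\le CK^{-9}e^{v_0(\xi_i)} .
\end{equation}

Now fix $b_0$ and a real number $y$. On a square of side $1/(10K)$ meeting $D$, the gradient of $u_0$ has length $e^{v_0}$ and differs from its value at the centre by a relative error less than $1/5$. So the part of this square on which $|u_0-y|\le CK^{-9}e^{v_0}$ has area $O(K^{-10})$. The corresponding part of $D$ has area $O(K^{-8})$. Thus, for fixed $b_0$, $i\ne j$ and $\xi_j$, the probability of \eqref{eq:edge} is at most $K^{-6}$.

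For a fixed polynomial and a fixed forest with at most $2d$ roots, we integrate out the leaves one after another. The probability that \eqref{eq:edge} holds on every edge is then at most $K^{-6(k-2d)}$. There are at most $(k+1)^k\le K^k$ forests. So the total probability is at most $K^{25d+k-6(k-2d)}=K^{-3d}$.
\end{proof}

\begin{thm}\label{thm:random}
There is an absolute constant $c_3>0$ with the following property. Let $\Lambda\subset\DD$ be countable, with $\rho(z,\Lambda)\le c_3\delta_*(z)$ near $\TT$. Form $A$ by moving each $\lambda\in\Lambda$, independently, to a uniformly distributed point of $D(\lambda,(1-|\lambda|)/\ell(\lambda))$. Then $A$ is almost surely determining.
\end{thm}

\begin{proof}
Let $\mu_n$ be the probability measure proportional to $d\sigma/(1-|z|)$ on the annulus $e^{-2n}\le1-|z|\le e^{-n}$. Put $D_z=D(z,\theta(1-|z|))$, where $\theta\le1/10$ is a small absolute constant. We claim that, for every normalized pair and all large $n$, the conditions
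\begin{equation}\label{eq:good}
gW\ne0\ \text{ on }D_z,\qquad \theta(1-|z|)\sup_{D_z}|h''/h'|\le n^2
\end{equation}
hold on a set of $\mu_n$-measure at least $1/2$.

Since $|gW|\le1/(1-|z|)$, Jensen's formula at radius $1-e^{-3n}$ gives $\sum(1-|a|)\le7n$ for large $n$. Here the sum is over the zeros of $gW$ with $1-|a|\ge e^{-2n-1}$. Each zero $a$ lies in $2D_z$ for a set of $z$ of $\mu_n$-measure at most $C\theta^2(1-|a|)/n$. So we can fix $\theta$ such that $2D_z$ is free of zeros outside a set of measure $1/4$.

When $2D_z$ is free of zeros, $\log|h'|$ is harmonic there. The left side of the inequality in \eqref{eq:good} is then at most $C$ times the mean of $|\log|h'||$ over $2D_z$. By \eqref{eq:means} and the bounds $|g|,w\le1$, the means of $|\log|h'||$ on the relevant circles about $0$ are $O(n)$. By Fubini's theorem and Markov's inequality, the inequality in \eqref{eq:good} excludes only a further set of measure $O(1/n)$. This proves the claim.

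Let $Y_n$ be the random set of points $z$ in the annulus for which some locally univalent $h\in\Hol(D_z)$ satisfies the inequality in \eqref{eq:good} and is real on $A\cap D_z$. By Montel's theorem this is a closed condition on $z$ and the sample, so it is measurable.

If $c_3$ is small enough, then $\frac14D_z$ contains at least $1000\log n$ points of $\Lambda$ for all large $n$. Map $D_z$ affinely onto $\DD$. The corresponding points of $A$ then lie in $\{|z|\le1/2\}$ and have densities at most $n^2$. Lemma \ref{lem:random}, with $K=n^2$, gives $\EE\mu_n(Y_n)\le n^{-2}$. Hence $\mu_n(Y_n)\to0$ almost surely.

The set $A$ is never contained in a Blaschke sequence. If it is not determining, then $A\subset E$ for some normalized pair, and the claim gives $\mu_n(Y_n)\ge1/2$ for all large $n$. This happens with probability zero.
\end{proof}

\subsection{Nets of a prescribed mesh}

Let $\delta:\DD\to(0,1/2)$ satisfy $\delta(z)\le2\delta(z')$ whenever $\rho(z,z')\le1/2$. By a {\em net of mesh $\delta$} we mean a set $A$, with no accumulation point in $\DD$, such that
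\[
\rho(z,A)\le\delta(z)\qquad\text{and}\qquad\rho(a,A\setminus\{a\})\ge\delta(a)/10
\]
for all $z\in\DD$ and $a\in A$ near $\TT$.

\begin{thm}\label{thm:nets}
There are absolute constants $c,C>0$ for which the following statements hold, the inequalities being required only near $\TT$.
\begin{enumerate}
\item If $\delta\le c\,\eps_*$, then every net of mesh $\delta$ is determining.
\item If $C\eps_*\le\delta\le c\,\delta_*$, then some nets of mesh $\delta$ are determining and some are not.
\item If $\delta\ge C\delta_*$, then no net of mesh $\delta$ is determining.
\end{enumerate}
In (2) and (3) the counterexamples may be taken to be pairs of Blaschke products.
\end{thm}

\begin{proof}
Statement (1) follows from Theorem \ref{thm:holes}, and (3) from Corollary \ref{cor:sep}.

For (2), let $E$ be given by Theorem \ref{thm:construct} with $A=\emptyset$. If $C$ is large, then $\rho(z,E)<\delta(z)/10$ near $\TT$. Choose a maximal set $\Lambda\subset E$ in which distinct points satisfy
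\[
\rho(\lambda,\lambda')\ge\tfrac15\max(\delta(\lambda),\delta(\lambda')).
\]
By maximality, $\rho(z,\Lambda)\le\delta(z)/10+2\delta(z)/5=\delta(z)/2$ near $\TT$. So $\Lambda$ is a net of mesh $\delta$ on which $|B_1|=|B_2|$.

The perturbation in Theorem \ref{thm:random} moves points by a distance $O(1/\ell)=o(\delta)$. It therefore turns $\Lambda$ into another net of mesh $\delta$, and this net is almost surely determining.
\end{proof}

For instance, suppose that $\delta=\ell^{-\gamma}$ near $\TT$, with $\gamma>0$. Then all nets of mesh $\delta$ are determining if and only if $\gamma\ge1/4$.

\end{document}
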